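# LIMITS OF COVARIANCE TUNING AND THE GAIN FROM BLIND KRIGING IN COMPUTER EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Blind kriging selects a mean function from many candidates. The usual alternative keeps the mean constant and tunes the covariance. We bound what tuning can achieve when the design is fixed in advance and the effects of the simulator have random signs and positions among $p$ orthonormal candidates. If the numbers of runs, regressors and covariance parameters are at most $p^{1-\epsilon}$, then $q$ covariance parameters explain asymptotically no more variance than the $O(q)$ largest effects carry, even when tuned with full knowledge of the simulator. This holds on every design for analytic covariance families, under mild bounds on the family and the kriging weights. For the product exponential correlation with polynomial candidates, no such bounds are needed. Consequently, for random polynomials of degree $k\ge2$ in $m$ inputs with $m\log^2m$ equal effects, ordinary kriging with this correlation needs $(1-o(1))m^k/k!$ runs to be consistent. Penalized blind kriging, with a variance floor and bounded correlation parameters, is consistent with about $m\log^9m$ random runs. A separation of fixed-domain convergence rates is also derived.

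*Key words and phrases:* Computer model, curse of dimensionality, Gaussian process model, kernel learning, lower bound, variable selection.

## 1. Introduction

A kriging model can adapt to a computer code through its mean function or through its covariance. Blind kriging (Joseph, Hung, and Sudjianto (2008)), penalized blind kriging (Hung (2011)) and polynomial chaos kriging (Schöbi, Sudret, and Wiart (2015)) select the mean from a large set of candidates, and their authors report better predictions. Chen et al. (2016), on the other hand, found little benefit from regression terms once the correlation parameters are estimated. This raises the question of whether selection achieves anything that a good design and a well-tuned covariance cannot.

Existing theory for the mean function does not decide this. A fixed smooth mean is asymptotically irrelevant to prediction under fixed-domain asymptotics (Stein (1999)). The theorems of Hung (2011) concern parameters rather than predictions. They also assume that the information on the trend grows in proportion to the run size, whereas it stays bounded for polynomial trends under a fixed exponential correlation.

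The closest lower bounds treat a covariance chosen before the data are seen. Barron (1993) and Kamath, Montasser, and Srebro (2020) use the fact that one low-dimensional subspace cannot approximate many orthogonal functions. Ghorbani et al. (2021) and Donhauser, Wu, and Yang (2021) show that rotation invariant kernels on random designs need about $m^k$ runs to learn degree $k$ in $m$ inputs. Zhou et al. (2026) and Rizzi, Wortsman Zurich, and Loureiro (2026) study fixed product kernels and anisotropic inputs. Tuning can break these barriers, since estimated coordinate weights adapt to functions of a few inputs (Jiang and Tokdar (2021); Zhu et al. (2025)).

We show how far this adaptation can go. For randomly placed effects and a design fixed in advance, $q$ covariance parameters are worth at most $O(q)$ selected terms, as long as the run size is polynomially smaller than the number of candidates. The result covers every method of estimating the parameters. It requires an analytic covariance family and kriging weights that are at most exponentially large. For the product exponential correlation of Hung (2011), with polynomial candidates, we remove all restrictions on the parameters and weights.

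Tuning selects one subspace from a family, as in the nonlinear widths of Temlyakov (1998). We count these subspaces with the sign-pattern method of Warren (1968); Srebro and Ben-David (2006) bound estimation errors for learned kernels by a related count. Counting all the parameters of the predictor gives nothing once there are more runs than effects. The main new step is a large deviation inequality in which the dimension of the subspace enters only through its ratio to the number of candidates. It allows us to count the covariance parameters alone.

Section 2 describes the two methods, and Section 3 states the theorems. Computation is discussed in Section 4. Section 5 applies the results to many inputs and to a fixed domain, and Section 6 concludes. Proofs are in the Appendix.

## 2. Tuned Kriging and Penalized Blind Kriging

### 2.1. Kriging preliminaries

The input $x=(x^{(1)},\ldots,x^{(m)})$ ranges over $[-1,1]^m$. Inner products and norms of functions refer to the uniform probability measure. A deterministic simulator $y$ is run at $x_1,\ldots,x_N$, giving the output vector $\mathbf y$. With square integrable regressors $\omega_1,\ldots,\omega_d$ and a covariance function $\psi_\theta$, the kriging predictor has the form

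$$\hat y(x)=\sum_{l=1}^d\mu_l\omega_l(x)+\sum_{i=1}^Nc_i\psi_\theta(x,x_i).\tag{2.1}$$

Ordinary kriging (OK) has $d=1$ and $\omega_1=1$. A nugget changes only the values of $\mu$ and $c$. We call a design, a list of regressors and a covariance family a *scheme*. The main example is the product exponential correlation

$$\psi_\theta(x,x')=\exp\Big(-\sum_{j=1}^m\theta_j|x^{(j)}-x'^{(j)}|\Big).\tag{2.2}$$

Write $\Psi(\theta)$ for the matrix with entries $\psi_\theta(x_i,x_{i'})$, and $\|\cdot\|_\theta$ for the norm of the reproducing kernel Hilbert space of $\psi_\theta$.

### 2.2. Penalized blind kriging

Let $f_1,\ldots,f_p$ be orthonormal candidates, with model matrix $F$. The *polynomial candidates of degree $k$* are the products $\prod_j\phi_{\alpha_j}(x^{(j)})$ of orthonormal Legendre polynomials with $1\le\sum_j\alpha_j\le k$. For these, $p\sim m^k/k!$ as $m\to\infty$.

Penalized blind kriging (PBK), with the Lasso penalty and the correlation (2.2), minimizes

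$$Q(\mu,\beta,\theta,\sigma^2)=\log\sigma^2+\frac{\log\det\Psi(\theta)}{N}+\frac{\mathbf e'\Psi(\theta)^{-1}\mathbf e}{N\sigma^2}+\frac{2\lambda}{N}\|\beta\|_1,\tag{2.3}$$

where $\mathbf e=\mathbf y-\mu\mathbf 1-F\beta$. This is $-2/N$ times the criterion of Hung (2011). When the candidates can interpolate the data, $Q$ is unbounded below, so a floor on $\sigma^2$ is needed. For a tuning constant $B\ge1$ and a fixed $K_0\ge1$, we take

$$\lambda=\frac NB,\qquad\sigma^2\ge\sigma_0^2=\frac{B^2}{N},\qquad\theta\in\Theta_0=\Big\{\theta:\min_j\theta_j\ge\frac1m,\ \sum_j\theta_j\le K_0\Big\}.\tag{2.4}$$

The choice $B=N^{(1-\varsigma)/2}$ gives Hung's penalty level $N^{(1+\varsigma)/2}$. The PBK predictor is

$$\hat y(x)=\hat\mu+\sum_\alpha\hat\beta_\alpha f_\alpha(x)+\sum_i\hat c_i\psi_{\hat\theta}(x,x_i),\qquad\hat c=\Psi(\hat\theta)^{-1}\hat{\mathbf e}.\tag{2.5}$$

## 3. Asymptotic Properties

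We begin with lower bounds. The sizes of the effects are arbitrary and may be known. Only their signs and positions are random.

**Assumption 1.** Fix $b_1\ge\cdots\ge b_p\ge0$ with $\sum b_i^2=1$, and a square integrable function $g$. The simulator is

$$y=g+\sum_{\alpha=1}^p\beta_\alpha f_\alpha,\qquad\beta_\alpha=\varepsilon_\alpha b_{\pi(\alpha)},$$

where $\pi$ is a uniform random permutation and the $\varepsilon_\alpha$ are fair signs, all independent. There are $J\ge1$ schemes, each with $N$ runs and $d$ regressors, which do not depend on $\beta$.

We impose either of the next two assumptions on the schemes.

**Assumption 2.** For some $R\ge1$ and $q\ge1$, the parameter set $\Theta$ lies in $[-R,R]^q$. The map $\theta\mapsto\psi_\theta(x,x')$ extends holomorphically, measurably in $x$ and with modulus at most $e^R$, to a neighborhood of the points of $\mathbb C^q$ within sup-distance $1/R$ of $\Theta$. Only weights with $\sum_i|c_i|\le e^R$ are used.

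**Assumption 3.** The covariance is (2.2), with $\theta$ ranging over $(0,\infty)^m$, and the weights are unrestricted. The candidates are the polynomial candidates of a fixed degree $k$, the regressors are polynomials of degree at most $k$, and $\|g\|\le\sqrt p$. In this case put $q=m$ and $R=1$.

Assumption 2 is mild because $R$ may be a power of $p$. For $m\le p$, it covers the power exponential family with estimated exponents, the Gaussian correlation with an estimated linear transformation of the inputs, and the Matérn family with estimated ranges and smoothness. It suffices that the parameters are polynomially bounded, and that exponents, ranges and smoothness are polynomially bounded away from zero. For the Matérn family this follows from the representation $\Gamma(\nu)^{-1}\int_0^\infty u^{\nu-1}\exp(-u-\sum_j\theta_jh_j^2/u)\,du$. The usual kriging weights satisfy $\|c\|_2\le\|\mathbf y\|_2/\lambda_{\min}(\Psi(\theta))$, so exponentially ill-conditioned matrices are allowed.

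The first theorem concerns a single subspace.

**Theorem 1.** *Let $\beta$ be as in Assumption 1, and let $V\subset\mathbb R^p$ be a fixed subspace of dimension at most $n$, where $1\le n\le p$.*

(i) *If $n\le p/3$, then for every integer $1\le t\le p$,*

$$P\Big\{\operatorname{dist}^2(\beta,V)<\sum_{i>t}b_i^2-\frac tn-\frac{2}{\{\log(p/n)\}^{2/3}}\Big\}\le\Big(\frac np\Big)^t.$$

(ii) *For $0<\delta\le1$,*

$$P\Big\{\operatorname{dist}^2(\beta,V)<1-\frac np-\delta\Big\}\le\exp\Big(-\frac{\delta^2}{16b_1^2}\Big).$$

A fixed list of $n$ candidates contains the $t\le n$ largest effects with probability at least $\{(n-t)/p\}^t$. Part (i) therefore says that, when $t\ll n\ll p$, no subspace does appreciably better than such a list, even on events of exponentially small probability.

Now define

$$\mathcal E=\inf\|y-\hat y\|^2,$$

where the infimum is over the $J$ schemes and all permitted $\theta$, $\mu$ and $c$ in (2.1). The infimum is taken after $y$ is drawn. Thus $\mathcal E$ bounds from below the error under maximum likelihood, cross validation, or any other rule that returns permitted values.

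**Theorem 2.** *Suppose that Assumption 1 holds, and that all the schemes satisfy Assumption 2, or all satisfy Assumption 3. Let $N+d<n\le p$. Then both parts of Theorem 1 hold with $\operatorname{dist}^2(\beta,V)$ replaced by $\mathcal E+C/p$ and with the probability bounds multiplied by $J(pR)^{Cq}$. The constant $C$ is absolute under Assumption 2, and depends only on $k$ under Assumption 3.*

**Corollary 1.** *Under the assumptions of Theorem 2, let $p\to\infty$ with $R\le p^K$ and $J\le p^{Kq}$ for a fixed $K$.*

(i) *If $N+d+q\le p^{1-\epsilon}$ for a fixed $\epsilon>0$, there is a constant $C'$ such that*

$$\mathcal E\ge\sum_{i>C'q}b_i^2-o_P(1).$$

(ii) *If $b_1^2\,q\log p\to0$, then*

$$\mathcal E\ge1-\frac{N+d}{p}-o_P(1).$$

*Both statements are uniform over designs.*

The order $q$ in (i) cannot be reduced in general. For bounded candidates, put $v_\vartheta=\sum_\alpha\operatorname{sinc}(\vartheta-\alpha)f_\alpha$ and consider the analytic family $\sum_{l\le q}v_{\theta_l}(x)v_{\theta_l}(x')$. Integer parameters select any $q$ candidates, and (2.1) reproduces their effects if the corresponding model matrix is well conditioned. The bound in (ii) is the expected variance left by a list of $N+d$ candidates written down before the experiment.

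The factor $J$ permits a choice among covariance families after the data are seen. It also covers designs built in a fixed number of batches, if each batch depends on the outputs only through an estimate of $\theta$ recorded to $O(\log p)$ digits per coordinate.

We next give an upper bound for PBK with estimated $\theta$ and $\sigma^2$.

**Assumption 4.** The design points are independent and uniform. For a fixed $K\ge1$, we have $|f_\alpha|\le K$ and $p\le N^K$, and either $m\le K$ or $N^{1/K}\le m\le N^K$.

**Theorem 3.** *Suppose that Assumption 4 holds and that $y=\mu^*+\sum_\alpha\beta^*_\alpha f_\alpha+g+r$, where*

$$\|\beta^*\|_1\le B,\qquad\|g\|_{\theta^*}\le B\ \text{ for some }\theta^*\in\Theta_0,\qquad\sup|r|\le N^{-2}.$$

*Then, with probability tending to one as $N\to\infty$, uniformly over such $y$, the PBK predictor satisfies*

$$\|y-\hat y\|^2\le\frac{CB^2\log^5N}{N},$$

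*where $C$ depends only on $K$ and $K_0$. The same holds for every estimate that satisfies (2.4) and at which $Q$ is at most $Q(\mu^*,\beta^*,\theta^*,\sigma_0^2)$.*

Rates of this kind are known for $\ell_1$ recovery without a Gaussian process (Rauhut and Ward (2012); Jahn, Ullrich, and Voigtlaender (2023)). Theorem 3 shows that the penalized likelihood estimator attains such a rate, while its Gaussian process fits a component $g$ outside the span of the candidates.

## 4. Algorithm

The criterion (2.3) is not convex. By the last sentence of Theorem 3, the alternating algorithm of Hung (2011) nevertheless has the same guarantee if it starts as follows.

**Step 0:** Choose $\theta^{(0)}\in\Theta_0$, and set $\sigma^2=\sigma_0^2$.

**Step 1:** Minimize $Q$ over $(\mu,\beta)$. After whitening by $\Psi(\theta)^{-1/2}$, this is a Lasso problem.

**Step 2:** Move $(\theta,\sigma^2)$ to any pair satisfying (2.4) that does not increase $Q$.

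**Step 3:** Stop, or return to Step 1.

If $\|g\|_{\theta^{(0)}}\le B$, take $\theta^*=\theta^{(0)}$. The required inequality for $Q$ then holds after the first Lasso step and at all later iterations. In particular, when $g=0$, as in the next section, one convex optimization suffices.

## 5. Two Applications

### 5.1. Sparse interactions among many inputs

**Corollary 2.** *Take the polynomial candidates of a fixed degree $k\ge2$, and let $m\to\infty$. Let $y$ follow Assumption 1 with $g=0$ and $b_1=\cdots=b_s=s^{-1/2}$, where $s/(m\log m)\to\infty$.*

(i) *On any designs independent of $y$, and for any choice of $\theta$, OK with the correlation (2.2) has*

$$\|y-\hat y\|^2\ge1-N/p-o_P(1).$$

(ii) *With $N=\lceil s\log^7m\rceil$ independent uniform runs and $B=\sqrt N/\log^3N$, PBK has $\|y-\hat y\|^2\to0$ in probability.*

Here $y$ has variance one. OK thus needs $(1-o(1))m^k/k!$ runs for consistency, as many as a saturated regression on all the candidates. This applies to lattices, sparse grids and optimized Latin hypercubes alike. For $s=\lceil m\log^2m\rceil$, PBK is consistent with about $m\log^9m$ runs. At that run size, OK is asymptotically no better than a constant predictor.

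### 5.2. A fixed domain

Fix $m$, and let $f_1,f_2,\ldots$ be the nonconstant members of the orthonormal tensor cosine basis, in order of increasing frequency. The frequency of $f_\alpha$ has order $\alpha^{1/m}$, so

$$\mathcal A=\Big\{\sum_\alpha\beta_\alpha f_\alpha:\ \sum_\alpha\alpha^{1/m}|\beta_\alpha|\le1\Big\}$$

is a cosine version of the class of Barron (1993).

**Corollary 3.** (i) *For each $N$, fix a scheme with $N$ runs and $d\le N$ regressors that satisfies Assumption 2, with $q$ fixed and $R$ at most a fixed power of $N$. There are a single $y\in\mathcal A$ and a constant $c>0$ such that, for all large $N$,*

$$\mathcal E\ge cN^{-2/m}(\log N)^{-4}.$$

(ii) *For every $y\in\mathcal A$, PBK with independent uniform runs, the first $N^{3m}$ candidates and $B=1$ has*

$$\|y-\hat y\|^2=O_P(N^{-1}\log^5N).$$

Barron's lower bound for fixed bases therefore survives the tuning of finitely many covariance parameters, up to logarithms. For $m\ge3$, selection from a growing candidate set improves the exponent of convergence.

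## 6. Discussion

The results suggest a way to reconcile the empirical studies. A product correlation has $m$ parameters and may stand in for a trend with few terms. It cannot stand in for a randomly placed trend with many more than $m$ comparable terms. A comparison of the two methods should therefore include simulators with many sparse interactions.

Several questions remain open. The lower bound does not cover unrestricted sequential designs. It also does not say how well the correlation (2.2) can do on the best design when there are only $O(m)$ effects. Theorem 3 is proved for independent runs only, and its logarithmic factor has not been optimized. We have not studied numerically the values of $m$ at which the separation becomes visible.

## Appendix

Constants $C$ and $c$ may change from line to line. We prove Theorem 1 first, and then use two lemmas for each of Theorems 2 and 3.

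**Proof of Theorem 1.** Let $\Pi$ be the orthogonal projection on $V$, so that $\operatorname{dist}^2(\beta,V)=1-\|\Pi\beta\|^2$. We linearize the quadratic form with a Gaussian vector, a standard device (see, e.g., Rudelson and Vershynin (2013)). Let $0<\rho<1$, and let $w\sim\mathcal N(0,\rho\Pi)$ be independent of $\beta$. For $a>0$, averaging over the signs gives

$$E\exp\Big(\frac{\rho a^2}{2}\|\Pi\beta\|^2\Big)=E\exp(a\beta'w)=E\prod_\alpha\cosh(ab_{\pi(\alpha)}w_\alpha).\tag{A.1}$$

Put $G(z)=e^{z^2/2}-1$. We claim that, if $\kappa_1,\ldots,\kappa_p\ge0$ have average at most $\eta\le1$, then

$$E\prod_\alpha\{1+\kappa_{\pi(\alpha)}G(w_\alpha)\}\le\exp\big[\eta n\{(1-\rho)^{-1/2}-1\}\big].\tag{A.2}$$

By Maclaurin's inequality, $E\prod_{\alpha\in S}\kappa_{\pi(\alpha)}\le\eta^{|S|}$ for each fixed set $S$. Expanding the product shows that the left side of (A.2) is at most

$$E\prod_\alpha\{1+\eta G(w_\alpha)\}=E\exp\Big(\sum_{\alpha\in S}\frac{w_\alpha^2}{2}\Big)=E\det(I-\rho\Pi_{SS})^{-1/2},$$

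where $S$ now contains each index independently with probability $\eta$. The eigenvalues of $\Pi_{SS}$ lie in $[0,1]$, and $1-\rho z\ge(1-\rho)^z$ on that interval. With $A=(1-\rho)^{-1/2}$, the last expectation is therefore at most

$$EA^{\operatorname{tr}\Pi_{SS}}=\prod_\alpha\{1+\eta(A^{\Pi_{\alpha\alpha}}-1)\}\le\exp\{\eta(A-1)\operatorname{tr}\Pi\}.$$

Here we used $A^z-1\le z(A-1)$ on $[0,1]$. This proves (A.2).

*Part* (ii). For $0\le r\le1$, we have $\cosh(\sqrt r z)-1\le r(\cosh z-1)\le rG(z)$. Take $a=1/b_1$, $\kappa_i=b_i^2/b_1^2$, $\eta=1/(pb_1^2)$ and $\rho=\delta/4$. Since $(1-\rho)^{-1/2}-1\le\rho/2+\rho^2$, (A.1) and (A.2) give

$$E\exp\Big(\frac{\rho\|\Pi\beta\|^2}{2b_1^2}\Big)\le\exp\Big\{\frac{n}{pb_1^2}\Big(\frac\rho2+\rho^2\Big)\Big\}.$$

By Markov's inequality, the event $\|\Pi\beta\|^2>n/p+\delta$ has probability at most $\exp\{(\rho^2-\rho\delta/2)/b_1^2\}=\exp\{-\delta^2/(16b_1^2)\}$.

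*Part* (i). For $v\ge0$,

$$\cosh(\sqrt{2v}\,z)\le1+e^vG(z).\tag{A.3}$$

Indeed, for $j\ge1$, the ratio of the coefficients of $z^{2j}$ on the two sides is

$$4^j\binom{2j}{j}^{-1}\frac{e^{-v}v^j}{j!}\le\frac{2\sqrt j}{\sqrt{2\pi j}}<1.$$

Let $L=\log(p/n)>1$. We apply (A.3) with $v=Lr$ when $r\ge1$. When $r\le1$, we use $\cosh(\sqrt rz)-1\le r(\cosh z-1)$ and then (A.3) with $v=L$. In both cases,

$$\cosh(\sqrt{2Lr}\,z)\le e^{L(r-1)_+}\{1+e^L\min(r,1)G(z)\}.$$

Now take

$$u^2=\max(b_t^2,1/n),\qquad a=\frac{\sqrt{2L}}{u},\qquad\rho=1-L^{-2/3},\qquad\kappa_i=e^L\min(b_i^2/u^2,1).$$

The average of the $\kappa_i$ is at most $\eta=1/(nu^2)\le1$. Hence (A.1) and (A.2) give

$$E\exp\Big[\frac{L}{u^2}\Big\{\rho\|\Pi\beta\|^2-\sum_i(b_i^2-u^2)_+-L^{-2/3}\Big\}\Big]\le1.$$

Outside an event of probability at most $e^{-Lt}=(n/p)^t$, the expression in braces is at most $tu^2$. By the choice of $u$,

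$$\sum_i(b_i^2-u^2)_++tu^2=\sum_{i\le t}\max(b_i^2,1/n)\le\sum_{i\le t}b_i^2+\frac tn.$$

Finally, $(1-\rho)\|\Pi\beta\|^2\le L^{-2/3}$, and (i) follows. ∎

**Lemma 1.** *Let $A(z)$ be a $p\times n$ matrix, $n\le p$, whose entries are real polynomials of degree at most $D\ge1$ in $z\in\mathbb R^q$. Let $\Pi_z$ be the orthogonal projection on its column space. There is a set $Z\subset\mathbb R^q$ with $|Z|\le(305Dp^5)^{q+1}$ such that every $\Pi_z$ is within $1/p$, in operator norm, of some $\Pi_{z'}$ with $z'\in Z$.*

**Proof of Lemma 1.** We use the following form of Warren's theorem (Goldberg and Jerrum (1995), Corollary 2.1). If $M\ge r$, then $M$ real polynomials of degree at most $D'\ge1$ in $r$ variables take at most $(8eD'M/r)^r$ sign vectors in $\{-1,0,1\}^M$. With the trivial bound $3^M$, this gives the bound $(8eD'M)^r$ for all $M\ge1$.

For $v\ne0$, put $H(z,v)=A(A'A+v^2I)^{-1}A'$ and $\Delta=\det(A'A+v^2I)>0$. The entries of $H$ lie in $[-1,1]$. Both $\Delta$ and the entries of $\Delta H$ are polynomials of degree at most $2pD$ in $(z,v)$. Consider the polynomials

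$$\Delta H_{\alpha\alpha'}-\frac{l}{3p^2}\Delta,\qquad1\le\alpha,\alpha'\le p,\quad l\in\mathbb Z,\quad|l|\le3p^2.$$

There are at most $7p^4$ of them, so they take at most $(305Dp^5)^{q+1}$ sign vectors. Two matrices $H$ with the same sign vector differ by at most $1/(3p^2)$ in each entry, and so by at most $1/(3p)$ in norm.

Since $H(z,v)\to\Pi_z$ as $v\to0$, we can choose $v(z)\ne0$ with $\|H(z,v(z))-\Pi_z\|\le1/(3p)$. Let $Z$ contain one $z$ for each sign vector attained at the points $(z,v(z))$. The triangle inequality completes the proof. ∎

Under Assumption 3 the weights are unbounded, so a small change in the covariance can change the predictor greatly. The next lemma perturbs the candidates instead. Define

$$S_\theta h(s)=\frac12\int_{-1}^1e^{-\theta|s-x|}h(x)\,dx.$$

**Lemma 2.** *For $0<\delta\le1/2$, there are at most $\delta^{-C}$ linear spaces of continuous functions on $[-1,1]$, each of dimension at most $k+5$, with the following property. For every $\theta>0$, there are $h_0,\ldots,h_k$ with $\|h_l-\phi_l\|\le\delta$ such that one of the spaces contains $S_\theta h_0,\ldots,S_\theta h_k$. Here $C$ depends only on $k$.*

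**Proof of Lemma 2.** If $v\in C^2[-1,1]$ and $v=v'=0$ at $\pm1$, integration by parts gives

$$S_\theta(\theta^2v-v'')=\theta v.\tag{A.4}$$

Multiply $\phi_l$ by a smooth cutoff that differs from one only within $c\delta^2$ of the endpoints. This gives $v_l$, compactly supported in $(-1,1)$, with $\|v_l-\phi_l\|\le\delta/2$ and $\|v_l''\|\le C\delta^{-4}$. For $\theta\ge\bar\theta=C\delta^{-5/2}$, take $h_l=v_l-v_l''/\theta^2$. Then $\|h_l-\phi_l\|\le\delta$ and $S_\theta h_l=v_l/\theta$. The span of $v_0,\ldots,v_k$ serves for all such $\theta$.

For $\theta\le\bar\theta$, write $S_\theta\phi_l=P_{\theta,l}+\theta v_{\theta,l}$, where $P_{\theta,l}$ is the cubic that matches the values and first derivatives of $S_\theta\phi_l$ at $\pm1$. Then $v''_{\theta,l}$ is orthogonal to the polynomials of degree at most one, and $P''_{\theta,l}$ is such a polynomial. Also $(S_\theta\phi_l)''=\theta^2S_\theta\phi_l-\theta\phi_l$. Hence $v''_{\theta,l}$ is the projection of $\theta S_\theta\phi_l-\phi_l$ on the orthogonal complement of these polynomials. Since $|\partial_\theta(\theta e^{-\theta|s-x|})|\le1$, it follows that

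$$\|v''_{\theta,l}-v''_{\vartheta,l}\|\le|\theta-\vartheta|,\qquad\|v_{\theta,l}-v_{\vartheta,l}\|\le4|\theta-\vartheta|,$$

the second bound coming from two integrations.

Choose $\vartheta$ nearest to $\theta$ on a grid in $(0,\bar\theta]$ of mesh at most $\delta/(1+4\bar\theta^2)$. Put $v=v_{\vartheta,l}-v_{\theta,l}$ and $h_l=\phi_l+\theta^2v-v''$. Then $\|h_l-\phi_l\|\le\delta$, and (A.4) gives $S_\theta h_l=P_{\theta,l}+\theta v_{\vartheta,l}$. So each grid point needs one space, spanned by the cubics and $v_{\vartheta,0},\ldots,v_{\vartheta,k}$. There are at most $\delta^{-C}$ grid points. ∎

**Proof of Theorem 2.** Let $T_0v=(\langle v,f_\alpha\rangle)_{\alpha\le p}$. For each scheme we construct at most $(pR)^{Cq}$ nonrandom polynomial matrices $A(z)$. Each has at most $n$ columns, at most $Cq$ variables, and degree at most $CpR$. They will have the property that every permitted predictor satisfies

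$$\|y-\hat y\|^2\ge\operatorname{dist}^2(\beta,\operatorname{col}A(z))-C/p\tag{A.5}$$

for one of the matrices and some $z$. Lemma 1 then gives at most $J(pR)^{Cq}$ nonrandom subspaces $V$ of dimension at most $n$, with $\mathcal E+C/p\ge\min_V\operatorname{dist}^2(\beta,V)$. Theorem 1 and a union bound finish the proof.

*Under Assumption 2.* Cut $[-R,R]^q$ into at most $(4R^2+1)^q$ cubes of side at most $1/(2R)$. Choose a point $\theta^0\in\Theta$ in each cube that meets $\Theta$. For $\theta\in\Theta$ in the same cube, the function $\zeta\mapsto\psi_{\theta^0+\zeta(\theta-\theta^0)}(x,x')$ is holomorphic and bounded by $e^R$ on $|\zeta|\le2$. By Cauchy's estimate, the real part of the Taylor polynomial of degree $D$ at $\theta^0$ differs from $\psi_\theta(x,x')$ by at most $e^R2^{-D}$.

Take $D=\lceil3R+2\log p\rceil$. Substituting these polynomials in (2.1) changes $\hat y$ by at most $e^{2R}2^{-D}\le1/p$. Let the columns of $A(\theta)$ be the images under $T_0$ of the $N$ Taylor polynomials, the $d$ regressors, and $g$. Bessel's inequality gives $\|y-\hat y\|\ge\operatorname{dist}(\beta,\operatorname{col}A(\theta))-1/p$. The distance is at most one, so (A.5) follows.

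*Under Assumption 3.* Note that $m\le p$. Apply Lemma 2 to each $\theta_j$ with $\delta=1/(mp^2)$, obtaining a space $U_j$ and functions $h_{j,l}$. There are at most $p^{Cm}$ choices of $(U_1,\ldots,U_m)$. For the candidate $f_\alpha=\prod_j\phi_{\alpha_j}(x^{(j)})$, put $h_\alpha=\prod_jh_{j,\alpha_j}(x^{(j)})$. Then

$$\|h_\alpha-f_\alpha\|\le(1+\delta)^m-1\le2/p^2.$$

The operator $Tv=(\langle v,h_\alpha\rangle)_{\alpha\le p}$ therefore satisfies $\|T-T_0\|\le2p^{-3/2}$.

Let $z$ list the coordinates of each $S_{\theta_j}h_{j,l}$ in a fixed basis of $U_j$, together with the numbers $\langle h_{j,l},\phi_{l'}\rangle$ for $0\le l,l'\le k$. This is at most $Cm$ variables. We have

$$\langle\psi_\theta(\cdot,x_i),h_\alpha\rangle=\prod_j(S_{\theta_j}h_{j,\alpha_j})(x_i^{(j)}).$$

This is a polynomial of degree at most $m$ in $z$, whose coefficients depend only on the design and the $U_j$. Expanding each regressor in Legendre products shows that $\langle\omega_l,h_\alpha\rangle$ is also a fixed polynomial of degree at most $m$ in $z$.

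Let $A(z)$ consist of these $N+d$ columns and $T_0g$. Then $T\hat y$ lies exactly in $\operatorname{col}A(z)$, whatever the size of $\mu$ and $c$. Moreover,

$$T(y-\hat y)=\beta+T_0g-T\hat y+(T-T_0)y,\qquad\|y\|\le2\sqrt p.$$

Thus $(1+2/p)\|y-\hat y\|\ge\operatorname{dist}(\beta,\operatorname{col}A(z))-4/p$, which gives (A.5). ∎

**Proof of Corollary 1.** The multiplier in Theorem 2 is at most $p^{Cq}$. For (i), take $n=\lceil p^{1-\epsilon/2}\rceil$ and $t=C'q$, with $C'$ a large integer. Then $t/n\to0$, $\log(p/n)\to\infty$ and $p^{Cq}(n/p)^t\to0$. Part (ii) is trivial if $N+d\ge p$. Otherwise take $n=N+d+1$, and note that $p^{Cq}\exp\{-\delta^2/(16b_1^2)\}\to0$ for each fixed $\delta>0$. ∎

The next two lemmas concern (2.2). If $\xi$ is uniform on $[-1,1]$, then for $s,s'\in[-1,1]$,

$$1-|s-s'|=E\{\operatorname{sign}(s-\xi)\operatorname{sign}(s'-\xi)\},$$

$$\kappa(s,s'):=\frac13+\frac{s^2+s'^2}{2}-|s-s'|=E\big[\{\operatorname{sign}(s-\xi)+\xi\}\{\operatorname{sign}(s'-\xi)+\xi\}\big].$$

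Both kernels are therefore positive semidefinite. Direct integration gives $E\kappa(s,\xi)=0$.

**Lemma 3.** *Under Assumption 4, with probability tending to one, for all $\theta,\theta'\in\Theta_0$,*

$$\lambda_{\min}(\Psi(\theta))\ge N^{-3},\qquad|\log\det\Psi(\theta)-\log\det\Psi(\theta')|\le CN.$$

**Proof of Lemma 3.** By Schur's product theorem, entrywise multiplication by a correlation matrix cannot decrease the smallest eigenvalue.

Suppose that $m\le K$. The spectral densities $\prod_j\theta_j/\{\pi(\theta_j^2+\xi_j^2)\}$, $\theta\in\Theta_0$, are comparable up to a constant factor. So $\Psi(\theta)\preceq C\Psi(\theta')$, which gives the second claim. With probability tending to one, the first coordinates of the design points are separated by at least $N^{-5/2}$. Sort the points by that coordinate. Let $\Psi_1$ be the corresponding one-dimensional correlation matrix, with neighboring correlations $\rho_i$. The Markov property gives

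$$v'\Psi_1^{-1}v=v_1^2+\sum_{i\ge2}\frac{(v_i-\rho_iv_{i-1})^2}{1-\rho_i^2}\le CN^{5/2}\|v\|^2,$$

and the first claim follows.

Suppose that $m\ge N^{1/K}$. Let $Z_{ii'}=m^{-1}\sum_j\kappa(x_i^{(j)},x_{i'}^{(j)})$, so that $Z\succeq0$ and $1/3\le Z_{ii}\le4/3$. At $\theta=(1/m,\ldots,1/m)$,

$$\Psi_{ii'}=e^{-Z_{ii}/2}e^{-Z_{i'i'}/2}\sum_{l\ge0}\frac{Z_{ii'}^l}{l!},$$

and each term is a positive semidefinite matrix. By Hoeffding's inequality, with probability tending to one, $|Z_{ii'}|\le m^{-1/3}$ for all $i\ne i'$. For $l=\lceil6K\rceil$, the matrix $(Z_{ii'}^l)$ then has diagonal entries at least $3^{-l}$ and other entries at most $N^{-2}$ in absolute value. Hence $\lambda_{\min}(\Psi(\theta))\ge c$ throughout $\Theta_0$. Since $\det\Psi(\theta)\le1$, both claims follow. ∎

The proof of the next lemma treats (2.2) as a mixture of kernels. For finite mixtures, such bounds are due to Cortes, Mohri, and Rostamizadeh (2010).

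**Lemma 4.** *If $m\le N^K$, then for any $N\ge2$ points and independent fair signs $\varepsilon_i$,*

$$E\sup_{\theta\in\Theta_0}\varepsilon'\Psi(\theta)\varepsilon\le CN\log^2N.$$

**Proof of Lemma 4.** For nonnegative integers $\nu_j$, let $\Psi_\nu$ be the correlation matrix of the kernel $\prod_j(1-|x^{(j)}-x'^{(j)}|)^{\nu_j}$. If the $\nu_j$ are independent Poisson variables with means $\theta_j$, then $\Psi(\theta)=E_\nu\Psi_\nu$. Also $P(\sum\nu_j>2\log N)\le e^{2K_0}N^{-2}$, and $\varepsilon'\Psi_\nu\varepsilon\le N^2$ always. Therefore

$$\sup_{\theta\in\Theta_0}\varepsilon'\Psi(\theta)\varepsilon\le e^{2K_0}+\max_{\sum\nu_j\le2\log N}\varepsilon'\Psi_\nu\varepsilon.$$

The maximum has at most $(m+1)^{2\log N}$ terms. Each $\varepsilon'\Psi_\nu\varepsilon/N$ is a convex combination of squares $(v'\varepsilon)^2$ with $\|v\|=1$, so $E\exp\{\varepsilon'\Psi_\nu\varepsilon/(4N)\}\le\sqrt2$. By Jensen's inequality, the expected maximum is at most $4N\log\{\sqrt2(m+1)^{2\log N}\}$. ∎

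**Proof of Theorem 3.** We may take $\mu^*=0$. Work on the event of Lemma 3. The vectors of values of $g$ and $r$ satisfy $\mathbf g'\Psi(\theta^*)^{-1}\mathbf g\le B^2$ and $\mathbf r'\Psi(\theta^*)^{-1}\mathbf r\le1$. Hence

$$Q(\mu^*,\beta^*,\theta^*,\sigma_0^2)\le\log\sigma_0^2+N^{-1}\log\det\Psi(\theta^*)+6.$$

Let $\hat g$ be the last sum in (2.5), so that $\|\hat g\|_{\hat\theta}^2=\hat{\mathbf e}'\Psi(\hat\theta)^{-1}\hat{\mathbf e}$. Put $v=\hat\sigma^2/\sigma_0^2\ge1$. Comparing the two values of $Q$ and using Lemma 3, we get

$$\log v+\frac{\|\hat g\|_{\hat\theta}^2}{vB^2}+\frac{2\|\hat\beta\|_1}{B}\le C.$$

All three terms are nonnegative, so $\|\hat g\|_{\hat\theta}\le CB$ and $\|\hat\beta\|_1\le CB$. Since $\sup|h|\le\|h\|_\theta$ for every $h$, and $\hat y(x_1)=y(x_1)$, we also have $|\hat\mu|\le CB$. Thus $\hat y$ belongs to the nonrandom class

$$\mathcal G=\Big\{\mu+\sum_\alpha\beta_\alpha f_\alpha+h:\ |\mu|,\ \|\beta\|_1,\ \|h\|_\theta\le CB\text{ for some }\theta\in\Theta_0\Big\}.$$

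The members of $\mathcal G$, and $y$ itself, are bounded by some $M\le CB$. Let

$$\mathfrak R=\sup_{z_1,\ldots,z_N}E\sup_{u\in\mathcal G}\Big|\frac1N\sum_i\varepsilon_iu(z_i)\Big|.$$

The constant and the trend contribute at most $CB\{\log(2p)/N\}^{1/2}$ to $\mathfrak R$. For the remaining part, $|\sum_i\varepsilon_ih(z_i)|\le\|h\|_\theta\{\varepsilon'\Psi(\theta)\varepsilon\}^{1/2}$, with $\Psi$ evaluated at the $z_i$. Lemma 4 therefore gives $\mathfrak R\le CB\log N/\sqrt N$.

For squared loss and zero empirical risk, Theorem 1 of Srebro, Sridharan, and Tewari (2010) states the following. With probability at least $1-\delta$, every $u\in\mathcal G$ that agrees with $y$ at $N$ independent uniform points satisfies

$$\|y-u\|^2\le C\Big\{\mathfrak R^2\log^3N+\frac{M^2\log(1/\delta)}{N}\Big\}.$$

The predictor (2.5) interpolates the data, so taking $\delta=1/N$ proves the theorem. ∎

**Proof of Corollary 2.** Part (i) is Corollary 1(ii) under Assumption 3, since $b_1^2q\log p=O(m\log m/s)\to0$. For (ii), Assumption 4 holds because $|f_\alpha|\le3^{k/2}$ and $m\le N\le m^{k+1}$ for large $m$. Also $\|\beta\|_1=\sqrt s\le B$ for large $m$. Theorem 3, applied conditionally on $y$, bounds the error by $C/\log N$. ∎

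**Proof of Corollary 3.** For (ii), the terms beyond the first $N^{3m}$ have supremum norm at most $2^{m/2}N^{-3}$. Theorem 3 applies with $g=0$.

For (i), let $I_j=\{\alpha:2^j\le\alpha<2^{j+1}\}$ for $j\ge1$. Independently for each $j$, draw a unit vector $\beta^{(j)}$ on $I_j$ as in Assumption 1, with $j$ equal effects. Put

$$y=\sum_{j\ge1}a_j\sum_{\alpha\in I_j}\beta_\alpha^{(j)}f_\alpha,\qquad a_j=\frac{2^{-j/m}}{6j^2}.$$

Then $y\in\mathcal A$, because $\sum_j2^{(j+1)/m}a_j\sqrt j\le\frac13\sum_jj^{-3/2}<1$.

Given $N$, let $n=2N+1$. Let $j$ be the least integer with $2^j\ge An$, where $A\ge3$ is a constant. Condition on the other blocks, and apply Theorem 2 to $y/a_j$, with the candidates indexed by $I_j$ and $t=\lceil j/2\rceil$. Dividing by $a_j$ also divides the weights by $a_j$. We therefore replace $R$ by $R+\log(1/a_j)$, which preserves Assumption 2 and is still at most a power of $N$.

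The probability bound is at most $(2^jR)^{Cq}A^{-j/2}$, and $2^j\ge N$. Choose $A$ so large that this bound is at most $N^{-2}$ and $2(\log A)^{-2/3}\le1/8$. For large $N$, outside an event of probability at most $N^{-2}$,

$$\frac{\mathcal E}{a_j^2}\ge\frac12-\frac1j-\frac tn-\frac18-\frac{C}{2^j}\ge\frac14.$$

By the Borel–Cantelli lemma, almost every $y$ satisfies this for all large $N$. Since $2^j\le2An$, we have $a_j^2\ge cN^{-2/m}(\log N)^{-4}$. ∎
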